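\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dsh}{D_{\rm sh}}
\newcommand{\Dloc}{D_{\rm loc}}
\newcommand{\Rc}{R_{\rm cou}}

\begin{document}

\title{Local Encoding of Spatially Coupled LDGM Codes: an Explicit Gap to the Rate-Distortion Limit and the Critical Coupling Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy compression of a binary symmetric source with spatially coupled Low-Density Generator-Matrix codes of check degree $l$, coupling width $w$ and chain length $L$. Aref, Macris and Vuffray observed numerically that Belief Propagation Guided Decimation approaches the rate-distortion limit when $l$ grows after all other parameters. We determine how $w$ must scale with $l$ for local encoders, when the number of nodes per position tends to infinity first. As $l$ and $L/w$ grow, the best distortion tends to the Shannon limit if $w/l\to\infty$, and to the trivial value $1/2$ if $w/l\to0$. The first statement follows from an explicit bound for a decimation encoder to which we add a likelihood ratio test at every node. At any fixed rate this encoder comes within $\epsilon$ of the limit with $l=O(\log\frac1\epsilon)$, $w=O(\epsilon^{-2}\log^3\frac1\epsilon)$ and $O(\epsilon^{-2}\log^4\frac1\epsilon)$ real-valued messages per source bit. The test makes the law of the messages exactly computable throughout the decimation. Nodes that fail it use precomputed tables. We do not obtain polynomial bounds on these tables or on the block length.
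\end{abstract}

\section{Introduction}

A binary symmetric source can be compressed at rate $R$ with Hamming distortion arbitrarily close to Shannon's value $\Dsh(R)$, and linear codes suffice \cite{Goblick}. The difficulty lies in the encoder, which has to find a nearby codeword. Polar codes overcome it with complexity $O(N\log N)$ \cite{KU}. For sparse random graphs less is known. Low-Density Generator-Matrix (LDGM) codes of check degree $l$ approach $\Dsh(R)$ under optimal encoding as $l$ grows \cite{WMM}. However, the usual practical encoder, Belief Propagation Guided Decimation (BPGD), is observed to get worse as $l$ grows.

Aref, Macris and Vuffray \cite{AMV}, following \cite{AMUV}, found that spatial coupling reverses this trend. Their ensemble has $L$ positions with $n$ checks each, coupled over a window of width $w$. Their simulations indicate that BPGD approaches $\Dsh(R)$ when $n\gg L\gg w\gg1$ and $l$ is taken large last. They explain this by the cavity method and prove two large degree theorems about the cavity recursions. The analysis of the decimation is left open. Later work has refined the encoders and evaluated them by simulation \cite{GMKC}, \cite{AM}.

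Two rigorous lines of work come close to this question. In channel coding, threshold saturation is proved for coupled parity-check and LDGM ensembles \cite{KRU}, \cite{KYMP}. There the observation is generated from a planted codeword, which is not the case for a source word. For decimation, Montanari, Ricci-Tersenghi and Semerjian \cite{MRS} introduced a tree model in which the bits of a planted configuration are gradually revealed. Huang, Li and Montanari \cite{HLM} recently justified this picture for pairwise models on sparse random graphs. Under second moment and correlation decay conditions, they show that the Gibbs measure has relative entropy $o(N)$ with respect to the output law. A bound in this direction does not by itself control a typical output.

In this paper we prove a quantitative form of the main observation of \cite{AMV}, for the same ensemble and a modified BPGD encoder, together with a converse. Throughout, $n\to\infty$ with the other parameters fixed. Theorem \ref{thm:direct} bounds the distortion explicitly in terms of $l$, $w$ and $L$. It shows that the degree need not be sent to infinity last: it is enough that $l$, $w/l$ and $L/w$ are large. It also shows that a gap $\epsilon$ costs $O(\epsilon^{-2}\log^4\frac1\epsilon)$ messages per source bit. Theorem \ref{thm:converse} shows that for $w\ll l$ and $L\ge w$ every local encoder, whatever its radius, has distortion close to $1/2$. The critical coupling width is therefore of the order of the degree.

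Section \ref{sec:ens} recalls the ensemble and defines local encoders. Section \ref{sec:alg} describes the encoder. It fixes one position at a time by randomized rounding, with a single Belief Propagation (BP) iteration in between. Each node also tracks a likelihood ratio which compares its inputs with those of the planted model. If this ratio drops below a random threshold, the node abandons BP.

Section \ref{sec:de} specifies what such a node sends instead. The choice is made so that every branch of the tree responds to its input according to an exactly known law. Deviations from density evolution then cannot accumulate, and the analysis reduces to one node at a time. Stopping on the running minimum of a likelihood ratio is a device of Maurer and Pietrzak \cite{MP} for comparing interactive systems; see also \cite{LM}. Here it is part of the algorithm.

Section \ref{sec:thm} states the two theorems and their consequences, and the appendices contain the proofs. The converse reveals the random seeds of the encoder one by one, as in the entropy inequalities of Cs\'oka, Harangi and Vir\'ag \cite{CHV}, but stops at a different time for each position. Limits of local algorithms on uncoupled random graphs were obtained by other methods in, for example, \cite{GS} and, for max-XORSAT, \cite{CLSS}.

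\section{Coupled LDGM Ensembles and Local Encoders}\label{sec:ens}

\subsection{The Ensemble}

Fix $l\ge2$ and $0<R<1$. The LDGM$(l,R,L,w,n)$ ensemble of \cite{AMV} has a set $C_y$ of $n$ checks at each position $y=1,\dots,L$, and a set $V_z$ of $m=Rn$ code-bits at each position $z=1,\dots,L+w-1$. The \emph{window} of $y$ is $\{y,\dots,y+w-1\}$. Each check chooses $l$ neighbors independently and uniformly among the code-bits in its window. There are $N=nL$ checks and $M=m(L+w-1)$ code-bits, so the rate is $\Rc=M/N=R(1+\frac{w-1}{L})$. We write
\[
\kappa=l/w .
\]

Check $a$ carries a source bit $x_a$, and these bits are independent and uniform. The code-bits $\underline u$ are decoded as $\widehat x_a(\underline u)=\oplus_{i\in\partial a}u_i$. In terms of $\sigma_i=(-1)^{u_i}$ and $J_a=(-1)^{x_a}$, check $a$ is \emph{in error} if $J_a\prod_{i\in\partial a}\sigma_i=-1$. The distortion $d_N$ is the fraction of checks in error. Entropies are in nats and $h$ is the binary entropy function. Thus $\Dsh(R)\in(0,\frac12)$ solves $h(\Dsh(R))=(1-R)\ln2$.

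\subsection{Local Encoders}

Give each node an independent random seed. An encoder is \emph{local} if there is a radius $r$, independent of $n$, such that on every graph each $u_i$ is a function of the source bits and seeds within distance $r$ of $i$. The function itself may depend on the whole graph, and $r$ may depend on $l,R,L,w$. Any message passing scheme with a bounded number of rounds is local. We set
\[
\Dloc(l,R,L,w)=\inf_{\text{local encoders}}\ \liminf_{n\to\infty}\E[d_N],
\]
where the expectation is over the graph, the source and the seeds.

\subsection{The Limiting Tree}

As $n\to\infty$, neighborhoods of fixed radius converge in total variation to those of a random tree \cite{RU}. A check has $l$ neighbors at independent uniform positions of its window. A code-bit at $z$ has an independent Poisson$(\kappa/R)$ number of neighbors at each check position whose window contains $z$.

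The \emph{star} of a node $v$ is the list of positions of its neighbors, together with $J_v$ if $v$ is a check. If $e$ is an edge of $v$, the \emph{branch} $(v,e)$ is the part that stays attached to $v$ when $e$ is cut. In a branch, a check has $l-1$ further neighbors, and a code-bit has the same Poisson numbers of further neighbors as above. Given the star of $v$, the branches hanging from its neighbors are independent.

\section{Belief Propagation Guided Decimation with a Rejection Test}\label{sec:alg}

The encoder has two parameters. The first is a test-channel noise $p\in(0,\frac12)$. We put $\theta=1-2p$, which is $\tanh\beta$ in the notation of \cite{AMV}. The second is an integer look-ahead $W$ with $1\le W<w$.

\subsection{Schedule}

Checks at position $y$ \emph{start} at step
\[
s_y=y+w-1-W .
\]
The encoder performs steps $t=1,\dots,T$ with $T=s_L$, and decimates position $t$ at step $t$. Code-bits beyond position $T$ are set to $\sigma_i=1$.

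An edge between $i\in V_z$ and $a\in C_y$ is \emph{live} if $z>s_y$, and \emph{dead} otherwise. On a live edge, $i$ sends a message at steps $s_y,\dots,z$, and $a$ replies at steps $s_y,\dots,z-1$. On a dead edge, $i$ sends $\sigma_i$ at step $s_y$ and nothing else is sent. The mean number of live edges of a check is
\[
K=\kappa W .
\]

\subsection{Belief Propagation Equations}

A node has a register $\xi_b$ for each of its edges $b$. It holds the last message received on $b$, and is initially zero. A code-bit has one more register $\xi_0$, equal to zero before its decimation and to $\sigma_i$ afterwards. Define
\[
Z_a(\xi)=1+\theta J_a\prod_b\xi_b,\qquad Z_i(\xi)=\frac12\sum_{\sigma=\pm1}\prod_b(1+\sigma\xi_b),
\]
with products over all registers. Let $\xi^b$ be $\xi$ with register $b$ set to zero. The BP output $f_b$, which does not depend on $\xi_b$, is defined by
\begin{equation}\label{eq:f}
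Z_v(\xi)=Z_v(\xi^b)\,(1+\xi_bf_b(\xi)).
\end{equation}
At a check $f_b=\theta J_a\prod_{c\ne b}\xi_c$, and at a code-bit $f_b=\tanh\sum_{c\ne b}\tanh^{-1}\xi_c$. These are the usual BP rules written for magnetizations. In particular $f_0$ is the BP estimate of the mean of $\sigma_i$, and a decimated code-bit outputs $\sigma_i$ on every edge.

Step $t$ has three phases.
\begin{itemize}
\item[(a)] Each $i\in V_t$ draws $\sigma_i=\pm1$ with probability $(1\pm f_0)/2$ and stores it in $\xi_0$.
\item[(b)] Code-bits send $f_b$ on the scheduled edges.
\item[(c)] Checks send $f_b$ on the scheduled edges.
\end{itemize}
Messages from code-bits lie in $[-1,1]$ and messages from checks lie in $[-\theta,\theta]$. Hence all denominators below are positive.

\subsection{The Rejection Test}

An \emph{update} $\xi\to\xi'$ is the change of the registers of a node during one phase. Each node $v$ keeps a number $\Lambda$, initially $1$, and at each update multiplies it by
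\begin{equation}\label{eq:factor}
\frac{Z_v(\xi')}{Z_v(\xi)}\prod_b\frac{1+\xi_bf_b(\xi)}{1+\xi'_bf_b(\xi)} .
\end{equation}
By \eqref{eq:f} this factor equals $1$ when only one register changes, as in phase (a). The node also draws, once, a uniform threshold $U_v\in[0,1]$. It \emph{rejects} as soon as $\Lambda<U_v$.

From then on the node does not use BP. On each live edge it draws the scheduled messages, with fresh randomness, from the \emph{residual law} defined in Section \ref{sec:res}. A code-bit that has rejected takes a fair sign for $\sigma_i$, and sends this sign on its dead edges. Its last message on a live edge may differ from $\sigma_i$.

\subsection{Computational Complexity}

The encoder is local, with radius at most $2T$. A live edge carries at most $2W+1$ messages, so the mean number of messages per source bit is at most $l+2KW$. Each message costs $O(1)$ real arithmetic operations or one draw from a residual law.

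The residual laws form a countable family of discrete distributions which does not depend on $n$. They can be replaced by finite tables at an arbitrarily small cost in distortion. Indeed, keep the first $k$ laws, approximate each within $1/k$ in total variation by a finitely supported law, and send $0$ in all other cases. The error at a check of the limiting tree depends on almost surely finitely many draws, so the limiting distortion converges as $k\to\infty$.

\section{Density Evolution and the Residual Laws}\label{sec:de}

\subsection{The Planted Tree}

Consider the following auxiliary experiment, in the spirit of \cite{MRS}. Give the code-bits of the limiting tree independent uniform spins. Let $J_a$ be $\prod_{i\in\partial a}\sigma_i$, flipped independently with probability $p$. Run the three phases without any test, but in phase (a) store the true spin.

Since BP is exact on trees, each message is the conditional mean of the spin at the code-bit end of its edge, given the data that have entered its computation. These data grow with time. Let $\pi$ be the law of the sequence $\zeta=(\dots,\zeta_{t-1},\zeta_t)$ of messages sent in one direction along an edge, averaged over the branch of the sender. It is discrete, and depends only on the direction and the two positions. The sequence is a martingale of mean zero. Flipping a spin together with the adjacent $J_a$ shows that $\pi(\zeta)=\pi(-\zeta)$. By Bayes' rule, given that the spin is $\sigma$, the sequence has law $(1+\sigma\zeta_t)\pi(\zeta)$.

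At a node $v$ we write $\pi_b$ for the law of the sequence arriving on $b$, and $\bar\pi_b$ for the law of the sequence leaving on $b$. For register $0$, let $\pi_0$ be the law of a fair sign arriving at the decimation. A \emph{history} $\omega=(\omega_b)$ lists the values received by each register. Given the star of $v$, the planted law of the history is
\begin{equation}\label{eq:P}
P_v(\omega)=Z_v(\xi)\prod_b\pi_b(\omega_b),
\end{equation}
where $\xi_b$ is the last value in $\omega_b$, or zero if there is none. To see this, condition on the spin of $v$ if it is a code-bit. If it is a check, condition on the neighboring spins, whose law is $2^{-l}(1+\theta J_v\prod\sigma_i)$. The inputs become independent, and summing over the spins gives \eqref{eq:P}. The same argument shows that \eqref{eq:P} holds when \emph{each register is observed up to its own fixed time}.

\subsection{The Residual Laws}\label{sec:res}

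Fix a branch $(v,e)$, and suppose that the messages arriving at $v$ on $e$ are prescribed in advance, within their allowed range. Let $g_s$ be the content of register $e$ when $v$ sends $\zeta_s$ on $e$. Define
\begin{equation}\label{eq:I}
\mathcal I_e(\zeta\mid g)=\bar\pi_e(\zeta)\prod_s\frac{1+g_s\zeta_s}{1+g_s\zeta_{s-1}},
\end{equation}
where the predecessor of the first message is taken to be $0$. By the martingale property, summing over the last message gives the same expression for the shorter sequence. Thus $\mathcal I_e$ is a probability law. On a dead edge it is the law of a fair sign.

Let $\omega$ be a history of $v$ up to the moment when it sends $\zeta_t$, with register $e$ as prescribed. Let $\Lambda(\omega)$ be the resulting value of $\Lambda$. Let $\Lambda_{\min}(\omega)$ be its smallest value so far, including the initial value $1$. Put
\begin{align}
Q_e(\omega)&=\prod_{b\ne e}\Big[\pi_b(\omega_b)\prod_{\xi\to\xi'}\frac{1+\xi'_bf_b(\xi)}{1+\xi_bf_b(\xi)}\Big],\label{eq:Q}\\
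\mathcal S_e(\zeta\mid g)&=\E\sum_{\omega\mapsto\zeta}Q_e(\omega)\Lambda_{\min}(\omega).\label{eq:S}
\end{align}
The inner product is over the updates in $\omega$. The expectation is over the star of $v$ in the branch, and the sum is over histories whose BP outputs on $e$ form the sequence $\zeta$.

The \emph{residual law} of $\zeta_t$, given the earlier messages on $e$, is proportional to $\mathcal I_e(\zeta\mid g)-\mathcal S_e(\zeta\mid g)$. If this vanishes for every $\zeta_t$, the node sends $0$. These definitions involve only the planted laws. The next lemma concerns the actual encoder, with independent source bits.

\begin{lem}\label{lem:exact}
We have $\mathcal S_e\le\mathcal I_e$. When the encoder runs on the random branch $(v,e)$ with any prescribed input $g$, the messages sent by $v$ on $e$ have law exactly $\mathcal I_e(\cdot\mid g)$.
\end{lem}

The proof is given in Appendix \ref{app:exact}.

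\section{Two Theorems and Discussion of the Coupling Width}\label{sec:thm}

\begin{thm}\label{thm:direct}
Let $l\ge2$ and $0<R<1$, and let $W$ be an integer with $w/l\le W<w$. Set $K=lW/w$ and $\delta=\exp(-K/52)$. On the LDGM$(l,R,L,w,n)$ ensemble, the encoder of Section \ref{sec:alg} with $p=\Dsh((1-\delta)R)$ sends on average at most $l+2KW$ messages per source bit, and
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\E[d_N]\le\Dsh\big((1-\delta)R\big)+4\delta+\frac{10K}{\sqrt R}\sqrt{\frac lw+\frac{2KW}{L}} .
\end{equation}
\end{thm}

The proof is given in Appendix \ref{app:direct}. The constants are not optimized. After the dithering of Lemma \ref{lem:dither}, the bound also holds when the source word is chosen by an adversary who knows the graph but not the seeds.

\begin{thm}\label{thm:converse}
Let $0<R<1$ and $l\ge9w$, and set $\rho=\frac{2w}{l}\ln\frac lw$. For every $L$,
\[
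\Dloc(l,R,L,w)\ge\frac12-\frac\rho2-\sqrt{\frac{\Rc\,h(\rho)}2}.
\]
\end{thm}

The proof is given in Appendix \ref{app:converse}. Together the two theorems locate the critical width.

\begin{cor}\label{cor:width}
Fix $0<R<1$. Along any sequence of parameters with $l\to\infty$ and $L/w\to\infty$,
\[
\Dloc(l,R,L,w)\to\begin{cases}\Dsh(R)&\text{if }w/l\to\infty,\\ 1/2&\text{if }w/l\to0.\end{cases}
\]
\end{cor}
\begin{IEEEproof}
In the first case fix $K_0\ge1$ and take $W=\lceil K_0w/l\rceil$. Then $W<w$ eventually, $K\to K_0$, and the last term of \eqref{eq:main} tends to zero. Now let $K_0\to\infty$. The matching lower bound is $\Dsh(\Rc)$, and $\Rc\to R$. In the second case $\rho\to0$ in Theorem \ref{thm:converse}, and a constant encoder attains $1/2$.
\end{IEEEproof}

\begin{cor}\label{cor:poly}
For each $0<R<1$ there is a constant $C$ with the following property. Let $0<\epsilon<\frac12$ and
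\[
l\ge C\ln\tfrac1\epsilon,\qquad w\ge Cl\,\epsilon^{-2}\ln^2\tfrac1\epsilon,\qquad L\ge Cw\,\epsilon^{-2}\ln^3\tfrac1\epsilon .
\]
Then $\Rc\le R+\epsilon$, and for a suitable $W$ the encoder has $\limsup_n\E[d_N]\le\Dsh(R)+\epsilon$. For the smallest such $l$ and $w$ it sends $O(\epsilon^{-2}\ln^4\frac1\epsilon)$ messages per source bit.
\end{cor}
\begin{IEEEproof}
The function $\Dsh$ is Lipschitz on $[R/2,R]$. So there is $C_1=C_1(R)\ge2$ such that the first two terms of \eqref{eq:main} sum to at most $\Dsh(R)+\epsilon/2$ whenever $K\ge K_0=C_1\ln\frac1\epsilon$. Take $W=\lceil K_0w/l\rceil$. For large $C$ we have $K\le2K_0<l$, and hence $W<w$. The square of the last term is at most $\frac{100}R(K^2l/w+2K^3w/L)$, which is at most $\epsilon^2/4$ for large $C$. Finally $\Rc-R\le w/L$, and the number of messages is at most $l+2K^2w/l$.
\end{IEEEproof}

The failure for small $w/l$ is algorithmic. For even $l$, fixed $w$ and $L\to\infty$, the optimal distortion equals that of the uncoupled ensemble \cite{HMU}, \cite[Theorem 1]{AMV}, and the latter tends to $\Dsh(R)$ as $l$ grows \cite{WMM}.

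For $l\ge9w$ and $L\ge w$, Theorem \ref{thm:converse} gives $\frac12-\Dloc=O(\kappa^{-1/2}\ln\kappa)$. At fixed $R$ this is tight up to the logarithm. Order the code-bits by position, and by independent uniform labels within a position. Let each one satisfy a majority of the checks of which it is the last neighbor. On the limiting tree, given its label, their number is Poisson with mean at most $\frac\kappa R\sum_{j=0}^{w-1}(1-j/w)^{l-1}\le(\kappa+1)/R$. Their source bits have not been used before, so a check in a group of size $k$ is in error with probability at most $\frac12-(8k)^{-1/2}$, by Khintchine's inequality. Each decision depends on an almost surely finite part of the tree, so this rule is a limit of local encoders. Jensen's inequality then gives $\frac12-\Dloc\ge\sqrt{R/(8(\kappa+2))}$.

\section{Conclusion}

We have shown that local encoding of the coupled LDGM ensemble passes from useless to asymptotically optimal as $w/l$ goes from zero to infinity. In the second regime a BPGD encoder with a rejection test reaches a gap $\epsilon$ with a number of messages per bit that is nearly quadratic in $1/\epsilon$.

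Several questions remain. Our analysis uses the rejection test in an essential way, so it does not cover the unmodified algorithms of \cite{AMV}. We have not determined the limit of $\Dloc$ when $w/l$ tends to a positive constant. Finally, the proof requires tree-like neighborhoods of radius of order $T$, and the residual laws depend on entire message sequences. It would be interesting to make the block length and the tables polynomial in $1/\epsilon$ as well.

\appendices

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

Multiply \eqref{eq:Q} by the factors \eqref{eq:factor}. The terms with $b\ne e$ cancel, and the ratios of $Z_v$ telescope from $Z_v(0)=1$. If $\eta$ denotes the final content of the registers, then
\begin{align*}
Q_e(\omega)\Lambda(\omega)&=Z_v(\eta)\prod_{b\ne e}\pi_b(\omega_b)\prod_{\xi\to\xi'}\frac{1+\xi_ef_e(\xi)}{1+\xi'_ef_e(\xi)}\\
&=Z_v(\eta^e)\prod_{b\ne e}\pi_b(\omega_b)\prod_{\xi\to\xi'}\frac{1+\xi'_ef_e(\xi')}{1+\xi'_ef_e(\xi)} .
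\end{align*}
The second line uses \eqref{eq:f} and shifts the numerators by one update.

If $\omega\mapsto\zeta$, the last product equals the product in \eqref{eq:I}. At a check, each update is followed by one message on $e$, and $f_e(0)=0$ because $l\ge2$. At a code-bit, the updates before the first message on $e$ have $\xi'_e=0$. The one or two updates between $\zeta_{s-1}$ and $\zeta_s$ have $\xi'_e=g_s$, and their factors telescope.

By \eqref{eq:P}, $Z_v(\eta^e)\prod_{b\ne e}\pi_b(\omega_b)$ is the planted law of the inputs other than $e$. Summing it over $\omega\mapsto\zeta$ and averaging over the star gives $\bar\pi_e(\zeta)$. Hence
\[
\E\sum_{\omega\mapsto\zeta}Q_e(\omega)\Lambda(\omega)=\mathcal I_e(\zeta\mid g),
\]
and $\Lambda_{\min}\le\Lambda$ yields $\mathcal S_e\le\mathcal I_e$.

We prove the second claim for all branches and inputs at once, by induction on the phase in which $\zeta_t$ is sent. Fix the star of $v$ and a history $\omega$. The node sees $\omega$ without rejecting exactly when the following events occur:
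\begin{itemize}
\item for each edge $b\ne e$, the branch beyond $b$ produces $\omega_b$ when it is fed the fixed sequence of values $f_b$ computed from $\omega$;
\item the draw in phase (a), if there is one, agrees with $\omega$;
\item $U_v\le\Lambda_{\min}(\omega)$.
\end{itemize}
These events are independent. Whenever a message arrives on $b$ in an update $\xi\to\xi'$, the register of the sender on that edge holds $f_b(\xi)$. This includes the first update of a check, where both are zero. By the induction hypothesis the probability of the intersection is therefore
\begin{equation}\label{eq:honest}
Q_e(\omega)\Lambda_{\min}(\omega).
\end{equation}
So $\mathcal S_e(\zeta\mid g)$ is the probability that $v$ sends $\zeta$ and has not rejected when it sends $\zeta_t$.

Let $e$ be live. By induction the earlier messages $\zeta_{<t}$ have probability $\sum_{\zeta_t}\mathcal I_e(\zeta\mid g)$. The probability that they are sent and that $v$ rejects before sending $\zeta_t$ is thus $\sum_{\zeta_t}(\mathcal I_e-\mathcal S_e)(\zeta\mid g)$. The residual law gives the part $(\mathcal I_e-\mathcal S_e)(\zeta\mid g)$ of this mass to each $\zeta_t$. The total probability of $\zeta$ is $\mathcal I_e(\zeta\mid g)$.

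Let $e$ be dead. Then $v$ is a code-bit which receives nothing on $e$, and \eqref{eq:honest} is invariant under $\omega\to-\omega$. So $\sigma_v$ is symmetric on the event of no rejection. On the complement it is a fair sign by definition. \hfill$\square$

\section{Proof of Theorem \ref{thm:direct}}\label{app:direct}

Put
\[
\mathcal E=\frac lw+\frac{2KW}L=\kappa\Big(1+\frac{2W^2}{L}\Big).
\]
Since $K\ge1$, we may assume $\mathcal E\le R/100$, for otherwise \eqref{eq:main} is trivial. In particular $\kappa\le R/2$.

We begin with two lemmas about a single node $v$ of the limiting tree, conditioned on its star. Let $\Delta_v$ be the expectation under $P_v$ of the logarithm of the final value of $\Lambda$.

\begin{lem}\label{lem:reject}
The probability that $v$ sees the complete history $\omega$ and never rejects is at most $P_v(\omega)$. The probability that $v$ rejects is at most $4\sqrt{\Delta_v}$.
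\end{lem}
\begin{IEEEproof}
Let $Q_v$ be the product \eqref{eq:Q} taken over all registers. By Lemma \ref{lem:exact} it is the law that the history would have if $v$ skipped its own test. After any number of updates, $P_v=Q_v\Lambda$. As in \eqref{eq:honest}, the first probability is $Q_v\Lambda_{\min}\le P_v$.

For $0<s<1$ let $B_s=\{\Lambda_{\min}<1-s\}$. Decomposing according to the first update with $\Lambda<1-s$ gives $P_v(B_s)\le(1-s)Q_v(B_s)$. Now $\Delta_v$ is the relative entropy of $P_v$ with respect to $Q_v$, so
\[
\Delta_v\ge\sum_\omega\big(\sqrt{Q_v(\omega)}-\sqrt{P_v(\omega)}\big)^2\ge\big(\sqrt{Q_v(B_s)}-\sqrt{P_v(B_s)}\big)^2\ge\frac{s^2}4Q_v(B_s).
\]
The rejection probability is $\int_0^1Q_v(B_s)\,ds\le\int_0^\infty\min(1,4\Delta_v/s^2)\,ds=4\sqrt{\Delta_v}$.
\end{IEEEproof}

The next lemma uses the moment expansion of the entropy, as in \cite{KYMP}. Let $\gamma_k=1/(2k(2k-1))$, so that $\sum_{k\ge1}\gamma_k=\ln2$.

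\begin{lem}\label{lem:update}
Under $P_v$, the expected logarithm of the factor \eqref{eq:factor} of an update in phase (b) or (c) is at most
\[
\sum_b\sum_{k\ge1}\gamma_k\,\E\big[(\xi_b')^{2k}-\xi_b^{2k}\big]\;\E\big[f_b(\xi')^{2k}-f_b(\xi)^{2k}\big].
\]
\end{lem}
\begin{IEEEproof}
Condition on the history $\omega$ before the update. Apply \eqref{eq:P} with all registers advanced, and then with only register $b$ advanced. This shows that \eqref{eq:factor} is the ratio of the conditional law of $\xi'$ to the product of its marginals. Its expected logarithm is therefore
\[
\sum_bI\big(\xi'_b;(\xi'_c)_{c<b}\mid\omega\big)\le\sum_bI\big(\xi'_b;(\xi'_c)_{c\ne b}\mid\omega\big).
\]
Write $f=f_b(\xi)$ and $f'=f_b(\xi')$. By \eqref{eq:P} and \eqref{eq:f}, the term $b$ on the right equals
\[
\E\ln\frac{(1+\xi'_bf')(1+\xi_bf)}{(1+\xi'_bf)(1+\xi_bf')}.
\]
By the same formulas, each pair $(X,Y)\in\{\xi_b,\xi_b'\}\times\{f,f'\}$ has density $1+XY$ with respect to the product of its marginals. Also $X$ is symmetric and $|XY|\le\theta$. The even part of $(1+s)\ln(1+s)$ is $\sum_k\gamma_ks^{2k}$, so $\E\ln(1+XY)=\sum_k\gamma_k\E[X^{2k}]\E[Y^{2k}]$. Combining the four terms proves the lemma.
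\end{IEEEproof}

The rest of the proof has four steps. We record some monotonicity properties, bound all updates except the first update of each check, treat that update, and then count errors.

\medskip\noindent\textbf{Step 1: Monotonicity.}
Consider the planted experiment on the half-infinite chain $y\ge1$. Up to step $T$ its messages agree with those of the chain of length $L$. Let $A_{z,k}(t)$ be the $2k$-th moment of the BP output of a code-bit at $z$ in phase (b) of step $t$, whether or not it is sent. By the Poisson property it is the same for every edge. It equals $1$ for $z\le t$, and we set $A_{z,k}(0)=0$. Let $\bar A_{y,k}(t)$ be its average over the window of $y$. The corresponding moment for a check in phase (c) is
\begin{equation}\label{eq:B}
B_{y,k}(t)=\theta^{2k}\,\bar A_{y,k}(t)^{l-1}\,\mathbf 1\{t\ge s_y\}.
\end{equation}
Finally let $H_z=\E\,h(\frac{1+f_0}2)$, evaluated when position $z$ is decimated.

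Conditioning on more data increases the even moments of a conditional mean and decreases the conditional entropy. Hence $A$ and $B$ are nondecreasing in $t$. Moreover, moving one position to the right and one step later reproduces the same computation tree, enlarged by the checks of one additional position at the left end of the chain. Therefore
\begin{equation}\label{eq:shift}
A_{z+1,k}(t+1)\ge A_{z,k}(t),\qquad H_{z+1}\le H_z .
\end{equation}

\medskip\noindent\textbf{Step 2: The ordinary updates.}
Write $\nabla F(t)=F(t)-F(t-1)$, and set
\[
\alpha_k(t)=\sum_z\nabla A_{z,k}(t),\qquad\widehat\alpha_k(t)=\sum_y\nabla B_{y,k}(t).
\]
We have $\alpha_k(t)=1+\nabla G_k(t)$, where $G_k(t)=\sum_{z>t}A_{z,k}(t)$. By \eqref{eq:shift}, $G_k$ is nondecreasing. It lies in $[0,W]$, because code-bits beyond $t+W$ have received no message.

Next, $B_{y,k}$ changes only at steps $s_y,\dots,s_y+W$. So $\widehat\alpha_k(t)\le W+1$ and $\sum_{t\le T}\widehat\alpha_k(t)\le L$. For $j=0,1$ it follows that
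\begin{equation}\label{eq:speed}
\sum_{t\le T}\widehat\alpha_k(t)\,\alpha_k(t+j)\le L+(W+1)W\le L+2W^2 .
\end{equation}

Now average Lemma \ref{lem:update} over the star. The neighbors of a check have independent positions. So the update of a check at $y$ at a step $t>s_y$ contributes at most
\[
l\sum_k\gamma_k\nabla\bar A_{y,k}(t)\nabla B_{y,k}(t)\le\kappa\sum_k\gamma_k\,\alpha_k(t)\nabla B_{y,k}(t).
\]
At a code-bit, the edges other than a given one again form an independent Poisson family. So the update of a code-bit at $z$ in phase (c) of a step $t<z$ contributes at most
\[
\frac\kappa R\sum_k\gamma_k\,\widehat\alpha_k(t)\nabla A_{z,k}(t+1).
\]
Phase (a) contributes nothing.

Let $\Delta^{\rm c}_y$ be the mean of $\Delta_v$ for a check at $y$, with its first update omitted. Let $\Delta^{\rm v}_z$ be the mean of $\Delta_v$ for a code-bit at $z$. Summing and using \eqref{eq:speed},
\begin{equation}\label{eq:sum}
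\sum_{y\le L}\Delta^{\rm c}_y\le L\mathcal E\ln2,\qquad\sum_{z\le T}\Delta^{\rm v}_z\le\frac{L\mathcal E\ln2}R .
\end{equation}

\medskip\noindent\textbf{Step 3: The first update of a check.}
At this update the factor \eqref{eq:factor} is $Z_a(\xi')$. By $\ln Z_a\le Z_a-1$ and \eqref{eq:P}, its mean logarithm is at most $\theta^2\bar A_{y,1}(s_y)^l$. We will show that
\begin{equation}\label{eq:start}
\bar A_{y,1}(s_y)^l\le\delta^2\qquad\text{for }y\ge W .
\end{equation}

We first claim that
\begin{equation}\label{eq:H}
H_z\ge\delta\ln2\qquad\text{for all }z.
\end{equation}
Run the planted experiment on a finite graph $\Gamma$ from the ensemble. The test channel has capacity $(1-\delta)R\ln2$, so
\[
H(\underline\sigma\mid\underline J,\Gamma)\ge M\ln2-N(1-\delta)R\ln2 .
\]
Expand the left side by the chain rule, in order of position. For $i\in V_z$ with $z\le T$, the estimate $f_0$ is a function of $\Gamma$, $\underline J$ and the spins at earlier positions. The term of $i$ is thus at most $H_z+o(1)$ as $n\to\infty$. The last $W$ positions contribute at most $mW\ln2$. Dividing by $m$ and using $T\ge L$,
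\[
\sum_{z\le T}H_z\ge\big(T-(1-\delta)L\big)\ln2\ge\delta T\ln2 .
\]
The sequence $H_z$ does not depend on $L$, and this inequality holds for every $L$. Since $H_z$ is nonincreasing, \eqref{eq:H} follows.

Now fix $y\ge W$ and $t=s_y$. For $1\le j\le W$ define
\[
q_j=1-A_{t+j,1}(t),\qquad c_j=\theta^2\Big(1-\frac{q_1+\dots+q_j}w\Big)^{l-1},\qquad\varphi_j=\frac\kappa R(c_j+\dots+c_W),
\]
and put $c_0=\theta^2$ and $\varphi_{W+1}=0$. The window of position $y-W+j$ ends at $t+j$, so \eqref{eq:B} gives $c_j=B_{y-W+j,1}(t)$. The started check positions adjacent to position $t+j$ are exactly those with indices $j,\dots,W$.

At an undecimated code-bit, $Z_i\sqrt{1-f_0^2}=\prod_b\sqrt{1-\xi_b^2}$. By \eqref{eq:P} and the Poisson law of the star,
\[
\E\sqrt{1-f_0^2}=\exp\Big(-\frac\kappa R\sum_{y'}\E\Big[1-\sqrt{1-\xi_{(y')}^2}\Big]\Big),
\]
where $\xi_{(y')}$ is the current message from an adjacent check at $y'$. The outputs on the edges have the same law as $f_0$. We use $s^2/2\le1-\sqrt{1-s^2}\le s^2$ in two ways.

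First, position $t+1$ is decimated using the replies of step $t$. The standard bound $h(\frac{1+s}2)\le\sqrt{1-s^2}\,\ln2$ and \eqref{eq:H} give $\delta\le\exp(-\varphi_1/2)$. Second, $q_j\ge(\E\sqrt{1-f_0^2})^2$, where $f_0$ is computed at position $t+j$ from the replies of step $t-1$. Their second moments are at most those of step $t$. Thus
\begin{equation}\label{eq:two}
\varphi_1\le K/26,\qquad q_j\ge\exp(-2\varphi_j).
\end{equation}

By Bernoulli's inequality, $c_{j-1}/c_j\ge1+(l-1)q_j/w\ge1+\kappa q_j/2$. Also $\varphi_j-\varphi_{j+1}=\kappa c_j/R\le\frac12$. Hence
\[
c_{j-1}-c_j\ge\frac R2(\varphi_j-\varphi_{j+1})\exp(-2\varphi_j)\ge\frac R{2\mathrm e}\int_{\varphi_{j+1}}^{\varphi_j}\exp(-2s)\,ds .
\]
Summing from $j$ to $W$ gives $c_{j-1}\ge\frac R{4\mathrm e}(1-\exp(-2\varphi_j))$. If $j\ge2$ and $\varphi_j\ge1$, this exceeds $R/13$, and so $\varphi_{j-1}-\varphi_j\ge\kappa/13$.

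The indices with $\varphi_j\ge1$ form an initial segment $1,\dots,j^*$. If it is not empty, then $\varphi_1\ge1+(j^*-1)\kappa/13\ge j^*\kappa/13$, and \eqref{eq:two} gives $j^*\le W/2$. At least $W/2$ indices therefore have $q_j\ge\mathrm e^{-2}$. Consequently
\[
\bar A_{y,1}(t)^l\le\exp\Big(-\kappa\sum_jq_j\Big)\le\exp\Big(-\frac K{2\mathrm e^2}\Big)\le\delta^2,
\]
which is \eqref{eq:start}.

\medskip\noindent\textbf{Step 4: Counting errors.}
The encoder is local, so its limiting distortion can be computed on the tree. Checks outside $W\le y\le L-W$ contribute at most $2W/L\le\mathcal E\le\sqrt{\mathcal E}$. For any other check $a$, all neighbors are decimated by step $T$. Its final registers hold their spins, unless a neighbor along a live edge has rejected. So an error at $a$ requires one of three events.

(i) The check never rejects, and its final registers satisfy $J_a\prod_b\xi_b=-1$. In the planted experiment this relation has probability $p$. By Lemma \ref{lem:reject} the event has probability at most $p$.

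(ii) The check rejects. By Lemma \ref{lem:reject}, Jensen's inequality, \eqref{eq:start} and \eqref{eq:sum}, this contributes at most
\[
\frac4L\sum_{y\le L}\sqrt{\delta^2+\Delta^{\rm c}_y}\le4\delta+4\sqrt{\mathcal E\ln2}.
\]

(iii) A neighbor along a live edge rejects. We count these edges from the side of the code-bits. The number $X_z$ of live edges of a code-bit at $z$ is Poisson with mean at most $K/R$, so $\E[X_z^2]\le2K^2/R^2$. Only the $L-1$ positions $s_1<z\le T$ matter. By Lemma \ref{lem:reject}, the Cauchy--Schwarz inequality and \eqref{eq:sum}, the contribution is at most
\[
\frac RL\sum_z4\,\E\big[X_z\sqrt{\Delta_v}\big]\le\frac{4\sqrt2K}L\sum_z\sqrt{\Delta^{\rm v}_z}\le4K\sqrt{\frac{2\mathcal E\ln2}R}.
\]

Since $K/\sqrt R\ge1$ and $1+4\sqrt{\ln2}+4\sqrt{2\ln2}<10$, the total is at most $p+4\delta+10K\sqrt{\mathcal E/R}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

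We need two lemmas. The first is the usual gauge transformation. Let ${\rm Enc}$ be a local encoder of radius $r$. Call a node \emph{good} if its ball of radius $r+2$ is a tree, where a multiple edge counts as a cycle.

\begin{lem}\label{lem:dither}
Add a uniform bit $u_i'$ to the seed of each code-bit, and define ${\rm Enc}'(\underline x)={\rm Enc}(\underline x\oplus\widehat{\underline x}(\underline u'))\oplus\underline u'$. This encoder has radius $r+1$. For every fixed $\underline x$, its output at a good code-bit is uniform. Its error probability at a good check equals that of ${\rm Enc}$ with a uniform source.
\end{lem}
\begin{IEEEproof}
Root the ball at the good node. Since $l\ge2$, each check $a$ within distance $r+1$ has a child, whose bit enters $\widehat x_a(\underline u')$ and no other parity at the same or a smaller depth. These parities are therefore independent and uniform. If the root is a code-bit $i$, they are also independent of $u_i'$. Finally, ${\rm Enc}'$ has the same errors on $\underline x$ as ${\rm Enc}$ has on $\underline x\oplus\widehat{\underline x}(\underline u')$.
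\end{IEEEproof}

Since $\kappa\ge9$, we have $\rho<\frac12$ and $\kappa\rho=2\ln\kappa>\mathrm e$.

\begin{lem}\label{lem:expand}
With probability tending to one, the following holds for all $y$, all $z$ in the window of $y$, and all $S\subset V_z$ with $|S|\ge\rho m$: fewer than $\rho n$ checks of $C_y$ have no neighbor in $S$.
\end{lem}
\begin{IEEEproof}
Given sets of $\lceil\rho m\rceil$ code-bits and $\lceil\rho n\rceil$ checks have no edge between them with probability at most $(1-\rho/w)^{l\rho n}\le\exp(-\kappa\rho^2n)$. There are at most $\exp(2n\rho\ln(\mathrm e/\rho)+o(n))$ such pairs of sets. As $\kappa\rho=2\ln\kappa>2\ln(\mathrm e/\rho)$, the union bound tends to zero.
\end{IEEEproof}

With probability tending to one, the graph also has maximum degree at most $\ln n$, and all but $o(n)$ of its nodes are good. Fix a graph with all these properties. By Lemma \ref{lem:dither} it suffices to bound the distortion of ${\rm Enc}'$ on a fixed source word. The only randomness left is in the seeds.

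Reveal the seeds one at a time in any fixed order, and let $\mathcal F_t$ be generated by the first $t$ of them. Define the deterministic times
\[
t_z=\min\Big\{t:\ \frac1m\sum_{i\in V_z}H(\sigma_i\mid\mathcal F_t)\le h(\rho)\Big\},\qquad\tau_y=\max_{y\le z<y+w}t_z .
\]
We show that at time $\tau_y$ the neighbors of most checks in $C_y$ are nearly independent, and that the product of their means is small.

\medskip\noindent\textbf{Step 1: The neighbors are nearly independent.}
For a good check $a$ put
\[
\Psi_a(t)=\sum_{i\in\partial a}H(\sigma_i\mid\mathcal F_t)-H\big((\sigma_i)_{i\in\partial a}\mid\mathcal F_t\big).
\]
This vanishes once all seeds are revealed. Suppose the $t$-th seed belongs to node $v$. Let $I_i(t)$ be its mutual information with $\sigma_i$ given $\mathcal F_{t-1}$. This is zero unless $i$ is within distance $r+1$ of $v$.

Let $j_a$ be a neighbor of $a$ nearest to $v$. The seed carries at least as much information about $(\sigma_i)_{i\in\partial a}$ as about $\sigma_{j_a}$, so
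\begin{equation}\label{eq:charge}
\Psi_a(t-1)-\Psi_a(t)\le\sum_{i\in\partial a\setminus j_a}I_i(t).
\end{equation}
Suppose that $I_i(t)>0$ appears on the right. All shortest paths from $i$ and from $j_a$ to $v$ lie in the ball of radius $r+2$ around $a$, which is a tree. So the shortest path from $i$ to $v$ is unique, and since $i\ne j_a$ its first edge leads to $a$. Thus $i$ and $t$ determine $a$: each positive $I_i(t)$ appears for at most one good check.

For good $a\in C_y$, sum \eqref{eq:charge} over $t>\tau_y$, and then sum over $a$ and $y$. Since $\tau_y\ge t_z$ throughout the window of $y$,
\begin{equation}\label{eq:psi}
\sum_y\sum_{a\in C_y\text{ good}}\Psi_a(\tau_y)\le\sum_z\sum_{i\in V_z}\sum_{t>t_z}I_i(t)=\sum_z\sum_{i\in V_z}H(\sigma_i\mid\mathcal F_{t_z})\le Mh(\rho).
\end{equation}

\medskip\noindent\textbf{Step 2: The product of the means is small.}
Fix $y$, choose $z$ in its window with $t_z=\tau_y$, and let $\mu_i=\E[\sigma_i\mid\mathcal F_{\tau_y}]$. By Lemma \ref{lem:dither}, the average entropy in $V_z$ starts at $\ln2-o(1)>h(\rho)$. Each seed affects $n^{o(1)}$ code-bits, so at time $t_z$ this average is $h(\rho)-o(1)$. By concavity of $h$,
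\[
\frac1m\sum_{i\in V_z}\E\big[1-|\mu_i|\big]\ge2\rho-o(1).
\]
Given the seeds, form $S\subset V_z$ by including each $i$ independently with probability $1-|\mu_i|$. The mean $\mu_i$ depends only on seeds within distance $r+1$ of $i$, so $|S|$ has variance $n^{1+o(1)}$. Hence $|S|\ge\rho m$ with probability $1-o(1)$.

A good check $a$ has distinct neighbors. So $\prod_{i\in\partial a}|\mu_i|$ is at most the conditional probability that $a$ has no neighbor in $S$. Lemma \ref{lem:expand} now gives
\begin{equation}\label{eq:prod}
\frac1n\sum_{a\in C_y\text{ good}}\E\prod_{i\in\partial a}|\mu_i|\le\rho+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: The distortion.}
For good $a\in C_y$, the quantity $\Psi_a(\tau_y)$ is the mean relative entropy of the conditional law of $(\sigma_i)_{i\in\partial a}$ with respect to the product of its marginals. By the inequalities of Pinsker and Jensen,
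\[
\Big|\E\prod_{i\in\partial a}\sigma_i\Big|\le\E\prod_{i\in\partial a}|\mu_i|+\sqrt{2\Psi_a(\tau_y)}.
\]
By \eqref{eq:psi}, \eqref{eq:prod} and the Cauchy--Schwarz inequality, the average of the left side over all $N$ checks is at most $\rho+\sqrt{2\Rc h(\rho)}+o(1)$. Check $a$ is in error with probability $\frac12(1-J_a\E\prod_{i\in\partial a}\sigma_i)$, and the theorem follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Goblick} T. J. Goblick, ``Coding for a discrete information source with a distortion measure,'' Ph.D. dissertation, MIT, 1963.

\bibitem{KU} S. B. Korada and R. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 4, pp. 1751--1768, 2010.

\bibitem{WMM} M. Wainwright, E. Maneva, and E. Martinian, ``Lossy source compression using low-density generator matrix codes: Analysis and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 3, pp. 1351--1368, 2010.

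\bibitem{AMV} V. Aref, N. Macris, and M. Vuffray, ``Approaching the rate-distortion limit with spatial coupling, belief propagation, and decimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 7, pp. 3954--3979, 2015. arXiv:1307.5210.

\bibitem{AMUV} V. Aref, N. Macris, R. Urbanke, and M. Vuffray, ``Lossy source coding via spatially coupled LDGM ensembles,'' in \emph{Proc. IEEE ISIT}, 2012, pp. 373--377.

\bibitem{GMKC} A. Golmohammadi, D. G. M. Mitchell, J. Kliewer, and D. J. Costello, ``Encoding of spatially coupled LDGM codes for lossy source compression,'' \emph{IEEE Trans. Commun.}, vol. 66, no. 11, pp. 5691--5703, 2018.

\bibitem{AM} M. Alinia and D. G. M. Mitchell, ``Dynamic parameter scheduling in soft-hard BPGD for lossy source coding,'' arXiv:2604.17124, 2026.

\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 12, pp. 7761--7813, 2013.

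\bibitem{KYMP} S. Kumar, A. Young, N. Macris, and H. Pfister, ``Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 12, pp. 7389--7415, 2014.

\bibitem{MRS} A. Montanari, F. Ricci-Tersenghi, and G. Semerjian, ``Solving constraint satisfaction problems through belief propagation-guided decimation,'' in \emph{Proc. 45th Allerton Conference}, 2007.

\bibitem{HLM} B. Huang, R. Li, and A. Montanari, ``Point-to-set correlations and masked diffusions,'' arXiv:2612.06473, 2026.

\bibitem{MP} U. Maurer and K. Pietrzak, ``Composition of random systems: When two weak make one strong,'' in \emph{Proc. Theory of Cryptography Conference}, 2004.

\bibitem{LM} D. Lanzenberger and U. Maurer, ``Coupling of random systems,'' in \emph{Proc. Theory of Cryptography Conference}, 2020.

\bibitem{CHV} E. Cs\'oka, V. Harangi, and B. Vir\'ag, ``Entropy and expansion,'' arXiv:1811.09560, 2018.

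\bibitem{GS} D. Gamarnik and M. Sudan, ``Limits of local algorithms over sparse random graphs,'' arXiv:1304.1831, 2013.

\bibitem{CLSS} C.-N. Chou, P. J. Love, J. S. Sandhu, and J. Shi, ``Limitations of local quantum algorithms on random Max-$k$-XOR and beyond,'' arXiv:2108.06049, 2021.

\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{HMU} S. H. Hassani, N. Macris, and R. Urbanke, ``Threshold saturation in spatially coupled constraint satisfaction problems,'' \emph{J. Stat. Phys.}, vol. 150, no. 5, pp. 807--850, 2013.

\end{thebibliography}

\end{document}
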